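\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rin}{\mathrm{in}}
\newcommand{\rout}{\mathrm{out}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\nuc}[1]{\lVert #1\rVert_{1}}
\newcommand{\cv}[1]{\lVert #1\rVert_{\mathrm{conv}}}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{Optimal One-Round and Near-Exact Muon Oracles\\ for Convolutional Kernels}
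\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ideal Muon step for a convolutional layer optimizes a linear function over
kernels of fixed support and bounded operator norm. Muon-C approximates this
step with one round of polar factorizations, and secures a fraction $9/25$ of
the optimum for $3\times3$ kernels. We determine the best fraction available to
one round, for every kernel size. Polarizing on an oversampled Fourier grid and
then cropping is an exact oracle for a quotient norm. Its guarantee tends to
$1/(L_{k_h}L_{k_w})$, where $L_k$ is the $L^1$ norm of the Dirichlet kernel
with $k$ terms. This exceeds the Muon-C guarantee for every kernel larger than
$1\times1$, and is about $0.485$ for $3\times3$ kernels. No linear
representation of the spatial axes does better, even if it is selected after
the momentum is seen. We then pass this barrier with several rounds. For every
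$\varepsilon>0$, we compute an exactly feasible update that secures a fraction
$1-\varepsilon$. The number of rounds is polylogarithmic in the kernel size and
independent of the numbers of channels.
\end{abstract}

\noindent\textbf{Keywords:} Muon, Convolutional kernels, Linear minimization
oracles, Lebesgue constants, Hardy's inequality.

\section{Introduction}

Muon \citep{jordan2024} updates a weight matrix along the polar factor of its
momentum. This direction is the exact solution of a linear problem over the
spectral-norm ball \citep{bernstein2024,pethick2025}. For a convolutional
layer, the corresponding ball consists of the $k_h\times k_w$ kernels whose
convolution operator has norm at most one. The support constraint couples all
spatial frequencies, and a polar factor no longer solves the problem.

Convolutional versions of Muon therefore solve a surrogate problem, and they
can be compared by the fraction of the true optimum that they secure.
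\citet{qing2026} carry out this comparison. With $n=k_hk_w$, their main theorem
and its corollary give the fractions $1/n$ for polarizing each spatial offset,
$1/\sqrt n$ for the usual unfolding, and $1/(\Lambda_{k_h}\Lambda_{k_w})$ for
their method Muon-C. Here $\Lambda_k$ is the Lebesgue constant of interpolation
at the $k$th roots of unity. The last fraction is the best guarantee we know of
for a Muon-type update. It leaves two questions open: whether another
representation does better, and how much work is needed to remove the loss
altogether.

In this article, we answer both. The starting point is that a representation
need not be bijective. Muon-C uses exactly $n$ frequencies so that the inverse
transform lands on the kernel support. With more frequencies, the inverse
transform has to be cropped. Cropping, however, is the adjoint of zero padding,
so the cropped direction remains an exact oracle, for a norm that can be
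closer to the convolution norm.

Our contributions are threefold.
\begin{itemize}
\item We lower the distortion in the norm comparison of \citet{qing2026} from
$\Lambda_{k_h}\Lambda_{k_w}$ to any number above $L_{k_h}L_{k_w}$. For
$3\times3$ kernels, the guarantee rises from $0.36$ to $4/9$ on a $4\times4$
grid, and to about $0.485$ on fine grids. For large square kernels, it rises by
a factor tending to $\pi^2/4$. We also show that the Muon-C guarantee is exact,
so the gain is not an artifact of the analysis.

\item We prove that $L_{k_h}L_{k_w}$ is optimal among all representations of
the form $\sum_aR_a\otimes M_a$, with matrices $R_a$ of any size. A single
momentum is hard for all of them at once, so adaptive or random selection does
not help.

\item We give an iterative oracle with guarantee $1-\varepsilon$ for every
kernel size. For $3\times3$ kernels it takes
$O(\varepsilon^{-2}\log(2/\varepsilon))$ rounds, regardless of the layer width
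and the conditioning of the momentum.
\end{itemize}
All results concern single steps with exact matrix functions, as do the
guarantees they improve. We report no training experiments.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim}
defines the class of one-round oracles. Section~\ref{sec:one} finds the optimal
guarantee in this class. Section~\ref{sec:many} presents the iterative oracle,
and Section~\ref{sec:discussion} lists limitations. All proofs are in
Appendix~\ref{app:proofs}.

\section{Related Work}
\label{sec:related}

\emph{Muon for convolution.} \citet{bernstein2025} polarize each spatial
offset, and \citet{qing2026} polarize each critical frequency. The latter also
compute the cropped full-grid direction, as a diagnostic of how much energy
falls outside the support, but give no guarantee for it. This is the direction
that we prove optimal. Tensorion \citep{bogachev2026} selects an unfolding
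adaptively. Our lower bound covers selection among all unfoldings that separate
input from output channels. \citet{boissin2026} formulate the same
convolutional oracle, and alternate Newton--Schulz steps with cropping. Their
iteration targets an orthogonal convolution, which they note is a stronger
constraint than membership in the unit ball. Our iteration targets the optimum
over the ball.

\emph{Sampling and minimal projections.} Oversampled values control the
supremum of a trigonometric polynomial \citep{pfister2018}, a fact used to
bound convolution norms \citep{araujo2021}. Those values are linearly
dependent, so such bounds do not by themselves give a blockwise oracle. By the
Lozinski--Kharshiladze theorem, $L_{k_h}L_{k_w}$ is the least norm of a linear
projection from continuous functions onto the polynomials with the given
support; see \citet{defant2023}. That theorem suggests our constant. Our lower
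bound assumes no projection, and allows representations that are not block
diagonal.

\emph{Hardy-type inequalities.} Hardy's coefficient inequality holds for
trace-class-valued functions \citep{blasco1991}. We need a sharp version for
fixed degree. \citet{klemes2001} showed that the Dirichlet kernel has the least
$L^1$ norm among polynomials of its degree with coefficients $\pm1$. A recent
preprint \citep{weighted2026} extends this to complex coefficients of modulus
at least one, through a weighted finite-degree Hardy inequality. We therefore
claim no novelty for the scalar case of Lemma~\ref{lem:hardy}. Our application
requires matrix coefficients, and we prove that case in full. The proof uses
the classical reduction of Markov's moment problem to a coefficient problem for
analytic functions \citep{akhiezer1962}.

\emph{Boosting a coarse oracle.} Smoothing a maximum to turn a coarse
approximation into a near-exact one is the idea behind the flow algorithms of
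\citet{sherman2013} and \citet{kelner2014}. We combine it with Frank--Wolfe
steps \citep{frank1956,jaggi2013} and the matrix soft maximum
\citep{nesterov2007}, whose usual error grows with the logarithm of the
dimension. To remove that growth, we use a nonuniform prior, as in
\citet{tsuda2005}, together with a final channel rescaling. The prior is built
from the row and column square functions familiar from the noncommutative
Khintchine inequality \citep{lust1991}.

\section{Muon Directions as Quotient-Norm Oracles}
\label{sec:prelim}

We first fix notation. Let $[k]=\{0,\ldots,k-1\}$, $\Omega=[k_h]\times[k_w]$,
and $n=k_hk_w$. A kernel is a family $U=(U_a)_{a\in\Omega}$ with
$U_a\in\R^{C_\rout\times C_\rin}$. We write $\op{\cdot}$ and $\nuc{\cdot}$ for
the spectral and nuclear norms. Matrices are paired by
$\inner{X}{Y}=\re\tr(X^*Y)$, and kernels by summing over offsets. If
$X=P\Sigma Q^*$ is a compact singular value decomposition, then
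$\polar(X)=PQ^*$, with $\polar(0)=0$. The transfer matrix, the convolution
norm, and the optimal oracle value are
\[
A_U(\theta)=\sum_{a\in\Omega}U_ae^{-\ii a\cdot\theta},\qquad
\cv{U}=\max_{\theta}\op{A_U(\theta)},\qquad
h(M)=\max_{\cv{U}\le1}\inner{M}{U}.
\]
We state everything as maximization over a unit ball. Multiplying by $-\rho$
gives the linear minimization oracle of radius $\rho$. For a momentum $M\ne0$,
the \emph{quality} of a direction $U$ is
\[
q(M,U)=\frac{\inner{M}{U}}{\cv{U}\,h(M)},\qquad q(M,0)=0.
\]
This is the fraction of the optimum secured by $U$ after exact normalization.

A \emph{representation} is a family $R=(R_a)_{a\in\Omega}$ of complex matrices
of a common, arbitrary size, not all zero. It defines
\[
\cR(M)=\sum_{a}R_a\otimes M_a,\qquad
O_R(M)=\cR^*\bigl(\polar(\cR(M))\bigr),\qquad
\|U\|_R=\min\{\op{X}:\cR^*X=U\},
\]
where $\cR^*$ is the adjoint for the real pairings above and
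$\min\emptyset=\infty$. We call $O_R$ a \emph{one-round oracle}. Unfolded Muon
has $R_a=e_a^\top$, and offset-wise polarization has $R_a=e_ae_a^\top$.
Block-diagonal $R_a$ describe independently polarized blocks. The class also
contains windowed transforms and the Toeplitz matrix of the layer on any finite
feature map.

We say that $R$ has \emph{distortion at most $\kappa$} if
$\|U\|_R\le\cv{U}\le\kappa\|U\|_R$ for all $U$. The duality argument of
\citet{qing2026} carries over to this class.

\begin{proposition}[Exact quotient-norm oracle]
\label{prop:oracle}
The direction $O_R(M)$ maximizes $\inner{M}{U}$ subject to $\|U\|_R\le1$, with
value $\nuc{\cR(M)}$. If $R$ has distortion at most $\kappa$, then
\[
\cv{O_R(M)}\le\kappa,\qquad h(M)\le\inner{M}{O_R(M)}\le\kappa\,h(M).
\]
\end{proposition}

\section{From Critical Sampling to Optimal One-Round Geometry}
\label{sec:one}

We proceed in three steps. We define the oversampled update, compare its norm
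with the convolution norm, and then show that further changes of representation
bring no gain.

\subsection{Oversampled Update}

Let $\Gamma$ be the Fourier grid with points $(2\pi j_1/N_h,2\pi j_2/N_w)$,
$j_1\in[N_h]$, $j_2\in[N_w]$, where $N_h\ge k_h$ and $N_w\ge k_w$. For
$V:\Gamma\to\C^{C_\rout\times C_\rin}$, the cropped inverse transform is
\[
(\cP V)_a=\re\frac1{|\Gamma|}\sum_{\omega\in\Gamma}V(\omega)e^{\ii a\cdot\omega},
\qquad a\in\Omega,
\]
with the real part taken entrywise. The representation
$R_a^\Gamma=|\Gamma|^{-1}\diag(e^{-\ii a\cdot\omega})_{\omega\in\Gamma}$ has
direction and norm
\begin{equation}
\label{eq:grid-oracle}
O_\Gamma(M)=\cP\bigl(\polar A_M\bigr),\qquad
\|U\|_\Gamma=\min_{\cP V=U}\ \max_{\omega\in\Gamma}\op{V(\omega)}.
\end{equation}
In words, we zero-pad the momentum, transform it, polarize each frequency,
transform back, and crop. On the critical grid $(N_h,N_w)=(k_h,k_w)$, this is
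Muon-C with its sampled norm. The grid is chosen independently of the
feature-map resolution.

\subsection{Theoretical Properties of the Oversampled Update}

Let $D_k(t)=\sum_{j\in[k]}e^{\ii jt}$, and define
\[
\Lambda_{k,N}=\max_t\frac1N\sum_{j\in[N]}\Bigl|D_k\Bigl(t-\frac{2\pi j}{N}\Bigr)\Bigr|,
\qquad
L_k=\frac1{2\pi}\int_0^{2\pi}|D_k(t)|\,dt .
\]
The constant of \citet{qing2026} is $\Lambda_k=\Lambda_{k,k}$. Write
$\kappa_\Gamma=\Lambda_{k_h,N_h}\Lambda_{k_w,N_w}$ and $L=L_{k_h}L_{k_w}$.

\begin{theorem}[Optimal finite-support norm comparison]
\label{thm:main}
Every kernel $U$ satisfies
\begin{equation}
\label{eq:comparison}
\|U\|_\Gamma\le\cv{U}\le\kappa_\Gamma\|U\|_\Gamma .
\end{equation}
The constants obey $\Lambda_{3,4}=3/2$ and
\begin{equation}
\label{eq:constants}
L_k\le\Lambda_{k,N}\le\Bigl(1+\frac{\pi(k-1)}{2N}\Bigr)L_k,
\qquad L_k<\Lambda_k\quad(k\ge2).
\end{equation}
Conversely, if $C_\rin,C_\rout\ge3$, then every representation $R$ satisfies
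\begin{equation}
\label{eq:barrier}
\inf_{M\ne0}q\bigl(M,O_R(M)\bigr)\le\frac1L .
\end{equation}
In that case, the infimum of the distortion over all representations is
exactly $L$.
\end{theorem}

\begin{corollary}[Exact oracle guarantees]
\label{cor:exact}
The update $O_\Gamma(M)/\kappa_\Gamma$ has convolution norm at most one and
objective value at least $h(M)/\kappa_\Gamma$. If $C_\rin,C_\rout\ge3$, then
\[
\inf_{M\ne0}q\bigl(M,O_\Gamma(M)\bigr)=\frac1{\kappa_\Gamma},
\qquad
\sup_R\ \inf_{M\ne0}q\bigl(M,O_R(M)\bigr)=\frac1{L_{k_h}L_{k_w}} .
\]
\end{corollary}

For $3\times3$ kernels, the exact worst-case fractions are therefore
\[
\underbrace{\frac9{25}}_{\text{Muon-C}}
<\underbrace{\frac49}_{4\times4\text{ grid}}
<\underbrace{\Bigl(\frac13+\frac{2\sqrt3}{\pi}\Bigr)^{-2}\approx0.485}_{\text{one-round optimum}} .
\]
By conjugate symmetry, the $4\times4$ grid needs ten polar factors, against
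five for Muon-C. Table~\ref{tab:fractions} lists other sizes. Since
$\Lambda_k\sim(2/\pi)\log k$ \citep{gronwall1921} and
$L_k\sim(4/\pi^2)\log k$ \citep{zygmund1959}, the gain for $k\times k$ kernels
tends to $\pi^2/4\approx2.47$.

\begin{table}[t]
\centering\small
\begin{tabular}{llccccc}
\toprule
Oracle & Fraction & $k=2$ & $k=3$ & $k=4$ & $k=5$ & $k=7$\\
\midrule
Unfolded Muon & $1/k$ & 0.500 & 0.333 & 0.250 & 0.200 & 0.143\\
Muon-C & $1/\Lambda_k^2$ & 0.500 & 0.360 & 0.293 & 0.253 & 0.206\\
One-round optimum & $1/L_k^2$ & 0.617 & 0.485 & 0.415 & 0.371 & 0.316\\
Algorithm~\ref{alg:boost} & $1-\varepsilon$ & \multicolumn{5}{c}{for every $k$ and every $\varepsilon>0$}\\
\bottomrule
\end{tabular}
\caption{Guaranteed fraction of the optimum for $k\times k$ kernels. Entries
use $\Lambda_k=k^{-1}\sum_{j\in[k]}\csc\frac{(2j+1)\pi}{2k}$
\citep{gronwall1921} and the formula for $L_k$ in Lemma~\ref{lem:hardy}.}
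\label{tab:fractions}
\end{table}

\subsection{Changing the Representation Cannot Do Better}

The bound \eqref{eq:barrier} comes from two kinds of momenta. On a kernel with
a single nonzero tap at $a$, the objective value of $O_R$ is $\nuc{R_a}$. On a
pure wave, the norm of $O_R$ is at least an average of values of
$\nuc{\sum_aR_ae^{\ii a\cdot\theta}}$. The next inequality shows that the first
quantity cannot be large at every offset unless the second is large at some
frequency.

\begin{lemma}[Sharp Hardy inequality with matrix coefficients]
\label{lem:hardy}
For $j\in[k]$, let $m_j=2j-k+1$ and
\[
w^{(k)}_j=\frac{2}{\pi m_j}\tan\frac{\pi m_j}{2k},
\qquad\text{with } w_j^{(k)}=\frac1k\text{ if }m_j=0 .
\]
These weights are positive and sum to $L_k$. All complex matrices
$R_0,\ldots,R_{k-1}$ of a common size satisfy
\[
\sum_{j\in[k]}w_j^{(k)}\nuc{R_j}
\le\frac1{2\pi}\int_0^{2\pi}\Bigl\|\sum_{j\in[k]}R_je^{\ii jt}\Bigr\|_1dt .
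\]
\end{lemma}

The weights do not depend on $R$. This lets us build one momentum that is hard
for every representation.

\begin{theorem}[A universal hard momentum]
\label{thm:universal}
For every $\eta\in(0,1)$, there is a momentum $M$ with
$C_\rin=C_\rout=O(n/\eta)$ such that $q(M,O_R(M))\le(1+\eta)/L$ holds for all
representations $R$ simultaneously.
\end{theorem}

Thus the barrier persists when $R$ is random or is an arbitrary function of
$M$. Fixed linear maps that also mix the channels can reduce the distortion by
at most a constant factor.

\begin{proposition}[Arbitrary linear maps]
\label{prop:linear}
Let $C_\rin,C_\rout\ge2$, and let $\mathcal T$ be any real-linear map from
kernels to complex matrices. If $h(M)\le\nuc{\mathcal TM}\le\kappa h(M)$ for
all $M$, then $\kappa\ge2L/\pi$.
\end{proposition}

\section{A Near-Exact Oracle with Width-Independent Round Count}
\label{sec:many}

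We next use $O_\Gamma$ as a subroutine to pass the barrier. We first describe
the update, and then state its guarantee.

\subsection{Iterated Update}

Let $\Gamma_\ell$ denote the $\ell k_h\times\ell k_w$ grid. Given
$\varepsilon\in(0,1)$, set
\begin{equation}
\label{eq:parameters}
\delta=\frac\varepsilon7,\quad
\ell=\bigl\lceil\sqrt{3/\delta}\,\bigr\rceil,\quad
\Gamma=\Gamma_\ell,\quad
\kappa=2L,\quad
K=\frac{4\kappa^2n}{\delta^2},\quad
p=\frac{\log K}{\delta},\quad
T=\Bigl\lceil\frac{8p\kappa^2}{\delta}\Bigr\rceil .
\end{equation}
The update has two components. The first is a penalty that weights each channel
direction by the momentum it carries. For $M\neq0$, let
\[
\Sigma_\rout=\Bigl(\sum_aM_aM_a^\top\Bigr)^{1/2},\qquad
\Sigma_\rin=\Bigl(\sum_aM_a^\top M_a\Bigr)^{1/2},\qquad
\sigma=\frac{\Sigma_\rout\oplus\Sigma_\rin}{\tr\Sigma_\rout+\tr\Sigma_\rin}.
\]
We restrict the channel spaces to the ranges of $\Sigma_\rout$ and
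$\Sigma_\rin$, so that $\sigma\succ0$. This leaves $h(M)$ unchanged, because
compressing a kernel to these ranges preserves its pairing with $M$ and does
not increase its norm. Define
\[
H_U(\omega)=\begin{pmatrix}0&A_U(\omega)\\A_U(\omega)^*&0\end{pmatrix},\qquad
Y_U(\omega)=\exp\bigl(\log\sigma+p(H_U(\omega)-I)\bigr),
\]
\[
Z(U)=1+\sum_{\omega\in\Gamma}\tr Y_U(\omega),\qquad
\psi(U)=\frac1p\log Z(U)\ge0 .
\]
The gradient is $\nabla\psi(U)=2|\Gamma|\,\cP(Y_U^{12})/Z(U)$, where $Y^{12}_U$
is the upper right block of $Y_U$.

The second component is a channel rescaling. A small value of $\psi(U)$ does
not make $U$ nearly feasible, since large violations may remain in directions
where $\sigma$ is small. Those directions contribute little to the objective,
so we shrink them. We do so with matrices that do not depend on the frequency,
which preserves the support. Algorithm~\ref{alg:boost} combines the two
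components.

\begin{algorithm}[t]
\caption{Near-exact convolutional oracle}
\label{alg:boost}
\begin{algorithmic}[1]
\REQUIRE Momentum $M\ne0$, parameters \eqref{eq:parameters}
\FOR{$j=0,\ldots,\lfloor\log_2\kappa\rfloor$, in parallel}
\STATE $\lambda\leftarrow2^{-j}\inner{M}{O_\Gamma(M)}$, \quad $U\leftarrow0$
\FOR{$t=0,\ldots,T-1$}
\STATE $U\leftarrow\frac{t}{t+2}\,U+\frac{2}{t+2}\,O_\Gamma\bigl(M-\lambda\nabla\psi(U)\bigr)$
\ENDFOR
\STATE $\widetilde\sigma\leftarrow\sigma+(KZ(U))^{-1}\sum_{\omega\in\Gamma}Y_U(\omega)$
\STATE $G\leftarrow\log\widetilde\sigma-\log\sigma$, with diagonal blocks $G_\rout$ and $G_\rin$
\STATE $W^{(j)}_a\leftarrow\dfrac{1-\delta}{1+\psi(U)+\delta}\,(I+G_\rout)^{-1/2}\,U_a\,(I+G_\rin)^{-1/2}$ for $a\in\Omega$
\ENDFOR
\RETURN the kernel $W^{(j)}$ with the largest $\inner{M}{W^{(j)}}$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Properties of the Iterated Update}

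\begin{theorem}[Near-exact convolution oracle]
\label{thm:boost}
For all kernel sizes, all channel counts, all $M\ne0$, and all
$\varepsilon\in(0,1)$, Algorithm~\ref{alg:boost} returns a real kernel $W$
supported on $\Omega$ with
\[
\cv{W}\le1,\qquad \inner{M}{W}\ge(1-\varepsilon)\,h(M).
\]
It makes $O(\log 2L)$ parallel runs of
$T=O\bigl(L^2\varepsilon^{-2}\log(2n/\varepsilon)\bigr)$ rounds. A round
computes one matrix exponential and one polar factor, on matrices of order at
most $C_\rin+C_\rout$, at each of $O(n/\varepsilon)$ frequencies. All implied
constants are absolute.
\end{theorem}

The oracle problem is convex, so its approximate solvability is no surprise.
The content of Theorem~\ref{thm:boost} is that the number of rounds depends on
neither the width nor the momentum, as is the case for exact-polar Muon on a
dense layer. Since $L=O(\log(2k_h)\log(2k_w))$, it is also polylogarithmic in
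the kernel size.

\section{Discussion}
\label{sec:discussion}

Critical sampling is the smallest bijective Fourier representation of a kernel,
but it does not give the best oracle. Oversampling followed by cropping has a
better guarantee at every nontrivial kernel size, and no representation of the
spatial axes improves on its limit. The remaining loss comes from using a
single round, and a width-independent number of rounds makes it arbitrarily
small.

Several questions remain. The exact lower bound needs three input and three
output channels, so it does not settle depthwise layers with per-channel
normalization. We do not know whether the factor $2/\pi$ in
Proposition~\ref{prop:linear} can be removed for wide layers. The constants in
\eqref{eq:parameters} are far too large for use at every training step, and we
do not claim that the dependence on $\varepsilon$ is optimal. The update
\eqref{eq:grid-oracle}, in contrast, only changes the transform size in Muon-C
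and adds a crop. Whether its better guarantee leads to faster training is an
empirical question, and the experiments of \citet{boissin2026} show that closer
adherence to operator geometry need not do so.

\appendix

\section{Proofs}
\label{app:proofs}

We use Bernstein's inequality $\|g'\|\le d\,\|g\|$ for trigonometric
polynomials of degree $d$, in both $L^\infty$ and $L^1$
\citep[Chapter~X]{zygmund1959}. After substituting $2t$ for $t$, it applies
with $d=(k-1)/2$ to any function whose frequencies lie in $[k]-(k-1)/2$.

\subsection{Oracle Identity and a Sampling Lemma}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
The unit ball of $\|\cdot\|_R$ is $\{\cR^*X:\op{X}\le1\}$, and
$\inner{M}{\cR^*X}=\inner{\cR(M)}{X}$. The maximum over $\op{X}\le1$ is
$\nuc{\cR(M)}$, attained at $X=\polar(\cR(M))$. If the distortion is at most
$\kappa$, this ball contains the unit convolution ball and lies in $\kappa$
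times that ball. The stated inequalities follow.
\end{proof}

The next estimate is standard, and we include its proof for completeness.

\begin{lemma}
\label{lem:sampling}
Let $f(\theta)=\sum_{a\in\Omega}x_ae^{\ii a\cdot\theta}$ have coefficients in a
complex normed space, and let $\ell\ge2$ be an integer. Then
$\max_{\omega\in\Gamma_\ell}\|f(\omega)\|\ge(1-3/\ell^2)\max_\theta\|f(\theta)\|$.
\end{lemma}

\begin{proof}
Consider one variable, and let $\|f\|$ attain its maximum $m$ at $t_0$. Choose
a norm-one linear functional $\xi$ such that
$g(t)=\re\xi(e^{-\ii(k-1)t/2}f(t))$ has $g(t_0)=m$. Then $|g|\le m$,
$g'(t_0)=0$, and $|g''|\le k^2m/4$. Some multiple $t$ of $2\pi/(\ell k)$ lies
within $\pi/(\ell k)$ of $t_0$, and there
$\|f(t)\|\ge g(t)\ge(1-\pi^2/(8\ell^2))m$. Apply this to each variable in turn,
and use $(1-\pi^2/(8\ell^2))^2\ge1-3/\ell^2$.
\end{proof}

\subsection{Matrix Hardy Inequality}

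We use two classical theorems.
\begin{itemize}
\item \emph{Carath\'eodory--Schur interpolation} \citep{foias1990}. If the
lower triangular block Toeplitz matrix $(\Phi_{i-j})_{0\le j\le i\le d}$ has
norm at most one, then some analytic matrix function $S$ on the unit disc has
$\op{S(z)}\le1$ everywhere and first Taylor coefficients
$\Phi_0,\ldots,\Phi_d$.
\item \emph{Unitary dilation} \citep{nagy1970}. For a contraction $X$, there is
a unitary $\mathcal U$ on a larger Hilbert space such that $X^l$ is the
compression of $\mathcal U^l$ for all $l\ge0$.
\end{itemize}
Recall that $\tan$ maps the strip $|\re z|<\pi/4$ conformally onto the unit
disc, and that its Taylor coefficients at zero are nonnegative. If
$\op{X}<r<1$, dilating $X/r$ exhibits $\arctan X$ as a compression of the
normal operator $\arctan(r\mathcal U)$. Hence
\begin{equation}
\label{eq:arctan}
\bigl\|\tfrac12\bigl(\arctan X+(\arctan X)^*\bigr)\bigr\|_{\mathrm{op}}\le\frac\pi4
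\qquad\text{whenever }\op{X}<1 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:hardy}]
Write $d=k-1$ and $w_j=w_j^{(k)}$. Positivity follows from $|m_j|<k$.

\emph{Step 1: the weights are Fourier coefficients.} Let $s(t)$ be the sign of
$\sin(kt)/\sin t=\sum_je^{\ii m_jt}$. This function is even and satisfies
$s(t+\pi)=(-1)^ds(t)$. So $\widehat s(m)=0$ unless $m\equiv d\pmod2$. For
$m=m_j\ne0$, put $x=\pi m/k$. Then $(-e^{\ii x})^k=-1$, and
\begin{align*}
\widehat s(m)&=\frac1\pi\int_0^\pi\operatorname{sign}(\sin kt)\cos(mt)\,dt
=\frac1{\pi m}\sum_{l\in[k]}(-1)^l\bigl(\sin((l+1)x)-\sin(lx)\bigr)\\
&=\frac1{\pi m}\operatorname{Im}\frac{2(e^{\ii x}-1)}{e^{\ii x}+1}
=\frac{2}{\pi m}\tan\frac x2=w_j .
\end{align*}
If $m_j=0$, then $k$ is odd and the same integral equals $1/k$. Thus
$\widehat s(m)\ge0$ for $|m|\le d$, and
$\sum_jw_j=\frac1{2\pi}\int_0^{2\pi}|\sin(kt)/\sin t|\,dt=L_k$.

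\emph{Step 2: domination of Taylor coefficients.} Let
$X_{m_j}=w_j\polar(R_j)$, and let $X_m=0$ for the other $|m|\le d$. Set
\[
H_m=\begin{pmatrix}0&X_m\\X_{-m}^*&0\end{pmatrix},
\qquad\text{so that}\qquad
H_m^*=H_{-m},\quad\op{H_m}\le\widehat s(m).
\]
Fix $r\in(0,1)$, and define
\[
f(z)=r\Bigl(\widehat s(0)+2\sum_{m\ge1}\widehat s(m)z^m\Bigr),\qquad
F(z)=r\Bigl(H_0+2\sum_{m=1}^dH_mz^m\Bigr).
\]
The real part of $f$ is $r$ times the Poisson integral of $s$, so
$|\re f|\le r$ on the disc. Therefore
$\varphi=\tan(\pi f/4)=\sum_m\varphi_mz^m$ is analytic and bounded by one
there. Since $\op{F(0)}\le f(0)<1$, the power series of $\tan$ also defines
$\Phi=\tan(\pi F/4)=\sum_m\Phi_mz^m$ near zero.

For $m\le d$ and any $l$, the coefficient of $z^m$ in $F^l$ has norm at most
the coefficient of $z^m$ in $f^l$. The Taylor coefficients of $\tan$ are
nonnegative, so $\op{\Phi_m}\le\varphi_m$ for $m\le d$. The block Toeplitz
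matrix $(\Phi_{i-j})_{0\le j\le i\le d}$ thus has norm at most that of
$(\varphi_{i-j})_{0\le j\le i\le d}$. The latter is a compression of
multiplication by $\varphi$ on the Hardy space $H^2$, and has norm at most one.

\emph{Step 3: a bounded test function.} By interpolation, there is an analytic
$S$ on the disc with $\op{S}\le1$ and $S=\Phi+O(z^{d+1})$. We have
$\op{S(0)}\le\varphi_0<1$. The maximum principle, applied to $x^*S(z)y$ for
unit vectors $x,y$, gives $\op{S(z)}<1$ on the open disc. So
$\Psi=(4/\pi)\arctan S$ is analytic there. Near zero we have $\op{F}<1$, and
hence $\arctan\Phi=\pi F/4$. It follows that $\Psi=F+O(z^{d+1})$.

Let $g(t)$ be the upper right block of
$\frac12\bigl(\Psi(re^{\ii t})+\Psi(re^{\ii t})^*\bigr)$. Then $\op{g(t)}\le1$
by \eqref{eq:arctan}, and $\widehat g(m)=r^{1+|m|}X_m$ for $|m|\le d$.
Consequently,
\[
\sum_jr^{1+|m_j|}w_j\nuc{R_j}
=\frac1{2\pi}\int_0^{2\pi}\Bigl\langle g(t),\sum_jR_je^{\ii m_jt}\Bigr\rangle dt
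\le\frac1{2\pi}\int_0^{2\pi}\Bigl\|\sum_jR_je^{2\ii jt}\Bigr\|_1dt .
\]
Replacing $2t$ by $t$ does not change the last average. Letting $r\uparrow1$
proves the lemma.
\end{proof}

\subsection{One-Round Oracles}

We first record four facts about an arbitrary representation $R$.

\emph{Direct sums.} Let $M'\oplus M''$ be the kernel with block-diagonal
coefficients $M'_a\oplus M''_a$. Up to permutations of rows and columns,
$\cR(M'\oplus M'')$ is $\cR(M')\oplus\cR(M'')$. The polar map respects direct
sums and ignores positive scalars. Hence, for $\alpha,\beta>0$,
\begin{equation}
\label{eq:direct-sum}
O_R(\alpha M'\oplus\beta M'')=O_R(M')\oplus O_R(M'').
\end{equation}
The convolution norm of a direct sum is the larger of the two norms. Adding
zero channels changes neither $h(M)$ nor $q(M,O_R(M))$.

\emph{Single taps.} Let $E^a$ be the one-channel kernel equal to one at offset
$a$ and zero elsewhere. Then $\cv{E^a}=1$ and
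$\inner{E^a}{O_R(E^a)}=\nuc{R_a}$.

\emph{Waves.} Let $Q^\theta$ be the two-channel kernel whose coefficient
$Q^\theta_a$ is the rotation through the angle $a\cdot\theta$. With the
orthonormal vectors $x=(1,-\ii)^\top/\sqrt2$ and $y=\overline x$, we have
$Q_a^\theta=e^{\ii a\cdot\theta}xx^*+e^{-\ii a\cdot\theta}yy^*$. So every
two-channel kernel $U$ satisfies
\begin{equation}
\label{eq:wave-dual}
\inner{Q^\theta}{U}=x^*A_U(\theta)x+y^*A_U(-\theta)y\le2\cv{U}.
\end{equation}
The same diagonalization gives $\nuc{\cR(Q^\theta)}=2\nu(\theta)$, where
\[
\nu(\theta)=\frac12\Bigl\|\sum_aR_ae^{\ii a\cdot\theta}\Bigr\|_1
+\frac12\Bigl\|\sum_aR_ae^{-\ii a\cdot\theta}\Bigr\|_1
=\Bigl\|\sum_a\tfrac12(R_a\oplus\overline{R_a})\,e^{\ii a\cdot\theta}\Bigr\|_1 .
\]
By Proposition~\ref{prop:oracle} and \eqref{eq:wave-dual},
\begin{equation}
\label{eq:wave}
\inner{Q^\theta}{O_R(Q^\theta)}=2\nu(\theta),\qquad
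\cv{O_R(Q^\theta)}\ge\nu(\theta).
\end{equation}

\emph{Taps against waves.} Let $\nu_*=\max_\theta\nu(\theta)>0$, and let
$w_a=w^{(k_h)}_{a_1}w^{(k_w)}_{a_2}$. Apply Lemma~\ref{lem:hardy} to the last
expression for $\nu$, first in $\theta_1$ with $\theta_2$ fixed, and then in
$\theta_2$. This gives
\begin{equation}
\label{eq:hardy2}
\sum_aw_a\nuc{R_a}\le\frac1{4\pi^2}\int_{[0,2\pi)^2}\nu(\theta)\,d\theta\le\nu_*,
\qquad\sum_aw_a=L .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $N_h\ge k_h$ and $N_w\ge k_w$, Fourier inversion gives $\cP A_U=U$. Hence
$\|U\|_\Gamma\le\cv{U}$. Now suppose that $U=\cP V$. Replacing $V(\omega)$ by
$\frac12(V(\omega)+\overline{V(-\omega)})$ preserves $\cP V$, does not increase
$\max_\omega\op{V(\omega)}$, and makes the sum defining $\cP V$ real. Then
\[
A_U(\theta)=\frac1{|\Gamma|}\sum_{\omega\in\Gamma}
V(\omega)\,D_{k_h}(\omega_1-\theta_1)\,D_{k_w}(\omega_2-\theta_2).
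\]
Since $|D_k|$ is even, the triangle inequality yields \eqref{eq:comparison}.

Let $u(t)=N^{-1}\sum_{j\in[N]}|D_k(t-2\pi j/N)|$. Its mean is $L_k$, so
$\Lambda_{k,N}\ge L_k$. The value of an absolutely continuous function $v$ at
the midpoint of an interval $J$ differs from its mean on $J$ by at most
$\frac12\int_J|v'|$. Apply this to $v=|D_k|$ on the $N$ intervals of length
$2\pi/N$ centered at the sample points. Bernstein's inequality in $L^1$ for the
real function $e^{-\ii(k-1)t/2}D_k(t)$ gives
\[
u(t)\le L_k+\frac1{2N}\int_0^{2\pi}|v'|\le L_k+\frac{\pi(k-1)}{2N}L_k .
\]
For $k\ge2$, the function $D_k$ has mean one and is not nonnegative, so
$L_k>1$. When $N=k$ we have $u(0)=1$. The continuous function $u$ is then not
constant, and its maximum $\Lambda_k$ exceeds its mean. This proves
\eqref{eq:constants}.

For $k=3$ and $N=4$, use $|D_3(t)|=|1+2\cos t|$ and
$|1+x|+|1-x|=2\max\{1,|x|\}$. We obtain
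\[
2u(t)=\max\{1,2|\cos t|\}+\max\{1,2|\sin t|\}\le\max\{3,2\sqrt2\}=3,
\]
with equality at $t=0$. Thus $\Lambda_{3,4}=3/2$.

For the converse, choose $a$ minimizing $\nuc{R_a}$ and $\theta$ maximizing
$\nu$. Let $M=E^a\oplus\tau Q^\theta$ with $\tau>0$, padded with zero channels
if necessary. Testing against $E^a\oplus0$ gives $h(M)\ge1$. By
\eqref{eq:direct-sum} and \eqref{eq:wave}, we have
$\inner{M}{O_R(M)}=\nuc{R_a}+2\tau\nu_*$ and $\cv{O_R(M)}\ge\nu_*$. Letting
$\tau\downarrow0$ and using \eqref{eq:hardy2},
\begin{equation}
\label{eq:fixed}
\inf_{M\ne0}q\bigl(M,O_R(M)\bigr)\le\frac{\min_a\nuc{R_a}}{\nu_*}\le\frac1L .
\end{equation}
This is \eqref{eq:barrier}. By Proposition~\ref{prop:oracle}, distortion at
most $\kappa$ implies $q\ge1/\kappa$, and therefore $\kappa\ge L$. Finally,
$\kappa_\Gamma\to L$ as $N_h,N_w\to\infty$, by \eqref{eq:constants}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
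The first claim, and with it $q(M,O_\Gamma(M))\ge1/\kappa_\Gamma$, follows from
\eqref{eq:comparison} and Proposition~\ref{prop:oracle}. For $R=R^\Gamma$, we
have $\nuc{R_a}=1$ and
\[
\nu(\theta)=\frac1{|\Gamma|}\sum_{\omega\in\Gamma}
|D_{k_h}(\theta_1-\omega_1)|\,|D_{k_w}(\theta_2-\omega_2)| .
\]
So $\nu_*=\kappa_\Gamma$, and the first inequality in \eqref{eq:fixed} gives
the matching upper bound. The last identity follows from \eqref{eq:barrier} and
$\kappa_\Gamma\to L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $\ell=\lceil3/\sqrt\eta\,\rceil$, so that $(1-3/\ell^2)^{-1}\le1+\eta/2$.
Let $\tau=\eta/(4|\Gamma_\ell|)$, and define
\[
M=\bigoplus_{a\in\Omega}w_aE^a\ \oplus\bigoplus_{\omega\in\Gamma_\ell}\tau Q^\omega .
\]
This kernel has $n+2\ell^2n=O(n/\eta)$ channels. Testing against
$\bigoplus_aE^a\oplus0$ gives $h(M)\ge L$. Take any $R$, and let
$\nu_\ell=\max_{\omega\in\Gamma_\ell}\nu(\omega)$. Lemma~\ref{lem:sampling},
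applied in the nuclear norm, gives $0<\nu_*\le(1+\eta/2)\nu_\ell$. By
\eqref{eq:direct-sum}, \eqref{eq:wave}, and \eqref{eq:hardy2},
\[
\cv{O_R(M)}\ge\nu_\ell,\qquad
\inner{M}{O_R(M)}=\sum_aw_a\nuc{R_a}+2\tau\sum_{\omega\in\Gamma_\ell}\nu(\omega)
\le(1+\eta)\nu_\ell .
\]
Hence $q(M,O_R(M))\le(1+\eta)/L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
For $z\in\C^\Omega$, let $M(z)$ be the real kernel with
$M(z)_a=z_axx^*+\overline{z_a}yy^*$, padded with zero channels. By real
linearity, $\mathcal TM(z)=\sum_a(z_aP_a+\overline{z_a}P'_a)$ for some matrices
$P_a,P'_a$. When $z$ is the $a$th unit vector, $M(z)$ is a $2\times2$ identity
at offset $a$. So $2\le h(M(z))\le\nuc{P_a}+\nuc{P'_a}$.

When $z_a=e^{\ii(\phi+a\cdot\theta)}$, the kernel $M(z)$ is a fixed rotation
times $Q^\theta$, so $h(M(z))\le2$ by \eqref{eq:wave-dual}. Average over
$\phi$, using Lemma~\ref{lem:hardy} with $k=2$, where both weights are $2/\pi$.
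This gives
\[
2\kappa\ge\frac2\pi\Bigl(\Bigl\|\sum_aP_ae^{\ii a\cdot\theta}\Bigr\|_1
+\Bigl\|\sum_aP'_ae^{-\ii a\cdot\theta}\Bigr\|_1\Bigr).
\]
Averaging over $\theta$ as in \eqref{eq:hardy2} yields
$2\kappa\ge\frac2\pi\sum_aw_a(\nuc{P_a}+\nuc{P'_a})\ge4L/\pi$.
\end{proof}

\subsection{Near-Exact Oracle}

We use the following known facts.
\begin{enumerate}
\item[(F1)] The function $X\mapsto\log\tr e^X$ is convex on Hermitian matrices,
and its second derivative in a direction $V$ is at most $\op{V}^2$
\citep{nesterov2007}. The complex case follows from the real case by viewing
$\C^m$ as $\R^{2m}$.
\item[(F2)] Let $f$ be smooth and concave on a compact convex set $\mathcal B$.
Suppose that its second derivative is at least $-c$ in every direction of
$\mathcal B-\mathcal B$. Then $T\ge1$ Frank--Wolfe steps of sizes $2/(t+2)$
reach a value at least $\max_{\mathcal B}f-2c/(T+2)$
\citep[Theorem~1]{jaggi2013}.
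\item[(F3)] For positive definite $X$ and $X'$, the relation $X\preceq X'$
implies $\log X\preceq\log X'$. Moreover, Klein's inequality
$\tr X(\log X'-\log X)\le\tr X'-\tr X$ holds \citep{carlen2010}.
\item[(F4)] The unfolding $B_U=[\,U_a\,]_{a\in\Omega}\in\R^{C_\rout\times nC_\rin}$
satisfies $\op{B_U}\le\cv{U}\le\sqrt n\,\op{B_U}$ \citep{qing2026}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Write $h=h(M)$ and $\mathcal B=\{U:\|U\|_\Gamma\le1\}$. Since $\ell\ge5$,
\eqref{eq:constants} gives $\kappa_\Gamma\le(1+\pi/10)^2L\le\kappa$. Thus
$\mathcal B$ contains the unit convolution ball, and $\cv{U}\le\kappa$ on
$\mathcal B$. All iterates lie in $\mathcal B$. Also,
$1+|\Gamma|\le1+12n/\delta\le K$.

Fix one run, and let $U$ be its last iterate and $W$ its output. Set
\[
b=1+\psi(U)+\delta,\qquad
S_\rout=(I+G_\rout)^{-1/2},\qquad S_\rin=(I+G_\rin)^{-1/2},\qquad
U'_a=S_\rout U_aS_\rin,
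\]
so that $W=(1-\delta)U'/b$.

\emph{Step 1: every run is feasible.} Since
$Y_U(-\omega)=\overline{Y_U(\omega)}$, the matrices $\widetilde\sigma$ and $G$
are real. Since $\widetilde\sigma\succeq\sigma$, (F3) gives $G\succeq0$. So $W$
is a well-defined real kernel on $\Omega$. For each $\omega\in\Gamma$, we have
$Y_U(\omega)\preceq KZ(U)\widetilde\sigma$. Take logarithms, and use
$\log(KZ(U))=p(\delta+\psi(U))$, to obtain
\[
H_U(\omega)\preceq bI+G/p .
\]
With $J=I\oplus(-I)$, we have $G\preceq G+JGJ=2(G_\rout\oplus G_\rin)$. Since
$2/p\le1\le b$,
\[
H_U(\omega)\preceq b\,\bigl((I+G_\rout)\oplus(I+G_\rin)\bigr).
\]
Multiplying on both sides by $S_\rout\oplus S_\rin$ gives
$H_{U'}(\omega)\preceq bI$, that is, $\op{A_{U'}(\omega)}\le b$. Now
$\Gamma=-\Gamma$ modulo $2\pi$, and $3/\ell^2\le\delta$. So
Lemma~\ref{lem:sampling} gives $\cv{U'}\le b/(1-\delta)$. Hence $\cv{W}\le1$.

\emph{Step 2: rescaling costs at most $\delta h$.} We have
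$B_MB_M^\top=\Sigma_\rout^2$. Testing $M$ against the kernel whose unfolding is
$\polar(B_M)$, (F4) gives $\tr\Sigma_\rout=\nuc{B_M}\le\sqrt n\,h$. Transposing
all coefficients preserves the convolution norm, so the same bound holds for
$\Sigma_\rin$. Thus $s=\tr\Sigma_\rout+\tr\Sigma_\rin\le2\sqrt n\,h$. By
Klein's inequality,
\begin{equation}
\label{eq:klein}
\tr(\Sigma_\rout G_\rout)+\tr(\Sigma_\rin G_\rin)
=s\tr(\sigma G)\le s\,(\tr\widetilde\sigma-\tr\sigma)\le\frac sK .
\end{equation}
For a real symmetric matrix $X$ and a kernel $V$, (F4) and the
Cauchy--Schwarz inequality give
\[
|\inner{M}{XV}|\le\nuc{XB_M}\,\op{B_V}
=\nuc{X\Sigma_\rout}\,\op{B_V}
\le\sqrt{\tr\Sigma_\rout\cdot\tr(\Sigma_\rout X^2)}\ \cv{V}.
\]
By transposition, the same holds for $\inner{M}{VX}$ with $\Sigma_\rin$. Apply
these bounds to the two terms of
\[
U-U'=(I-S_\rout)U+(S_\rout U)(I-S_\rin).
\]
Both $U$ and $S_\rout U$ have convolution norm at most $\kappa$. The scalar
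inequality $(1-(1+x)^{-1/2})^2\le x$ for $x\ge0$ gives
$(I-S_\rout)^2\preceq G_\rout$ and $(I-S_\rin)^2\preceq G_\rin$. With
Cauchy--Schwarz and \eqref{eq:klein},
\begin{align}
|\inner{M}{U-U'}|
&\le\kappa\Bigl(\sqrt{\tr\Sigma_\rout\cdot\tr(\Sigma_\rout G_\rout)}
+\sqrt{\tr\Sigma_\rin\cdot\tr(\Sigma_\rin G_\rin)}\Bigr)\notag\\
&\le\frac{\kappa s}{\sqrt K}\le\frac{2\kappa\sqrt n}{\sqrt K}\,h=\delta h .
\label{eq:loss}
\end{align}

\emph{Step 3: one run is nearly optimal.} By Proposition~\ref{prop:oracle},
$h\le\inner{M}{O_\Gamma(M)}\le\kappa h$. So some run has $h\le\lambda<2h$, and
we consider that run. Its inner loop is the Frank--Wolfe method on $\mathcal B$
for
\[
f(V)=\inner{M}{V}-\lambda\psi(V).
\]
The function $p\psi(V)$ is $\log\tr\exp$ of the block-diagonal matrix
$(0)\oplus\bigoplus_\omega\bigl(\log\sigma+p(H_V(\omega)-I)\bigr)$. By (F1),
$\psi$ is convex, and its second derivative in a direction $\Delta$ is at most
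$p\cv{\Delta}^2$. So (F2) applies with $c=4\lambda p\kappa^2$, and the choice
of $T$ gives $f(U)\ge\max_{\mathcal B}f-\lambda\delta$.

Let $U^\star$ attain $h$. Then $U^\star\in\mathcal B$ and
$H_{U^\star}(\omega)\preceq I$. Monotonicity of eigenvalues gives
$\tr Y_{U^\star}(\omega)\le\tr\sigma=1$. Hence $Z(U^\star)\le1+|\Gamma|\le K$,
so $\psi(U^\star)\le\delta$ and $f(U^\star)\ge h-\lambda\delta$. As
$\psi\ge0$ and $h\le\lambda<2h$,
\[
\inner{M}{U}\ge h+\lambda\psi(U)-2\lambda\delta\ge h\,(1+\psi(U)-4\delta).
\]
Together with \eqref{eq:loss}, this gives $\inner{M}{U'}\ge(b-6\delta)h$. Since
$b\ge1$,
\[
\inner{M}{W}\ge(1-\delta)(1-6\delta)h\ge(1-7\delta)h=(1-\varepsilon)h .
\]
The returned kernel has at least this objective value, and is feasible by
Step~1. The operation counts follow from \eqref{eq:parameters}, from
$|\Gamma|=\ell^2n$, and from $L\le\sqrt n$, which holds by Cauchy--Schwarz.
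\end{proof}

\end{document}
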